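\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,mathtools,bm}
\usepackage{amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathcal{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}

\title{An Elementary Proof of the Radial Conditioning Bound for Weighted Vandermonde Operators via Partial Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the eigenvalue bound of Gabet, Ferreira Da Costa, and Lee for radially weighted Vandermonde operators. The hypotheses are theirs: the dimension is arbitrary, the nodes are distinct points of a torus, and the radial profile is nonnegative, normalized at its jumps and at the origin, and has bounded variation, finite energy, and finite weighted variation cost. The original proof rests on the ball approximation theorem of Holt and Vaaler, and through it on de Branges spaces. We instead construct a majorant and a minorant of a ball from a two-term partial-fraction identity. Both are finite sums of products of Fourier transforms, so Parseval's identity evaluates their lattice sums. Neither de Branges spaces, the Paley--Wiener theorem, nor pointwise Poisson summation is needed. The resulting error constant is never larger than the original one.
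\end{abstract}

\begin{keyword}
Multivariate Vandermonde operators \sep radial weights \sep Beurling--Selberg approximation \sep partial fractions \sep Markov--Stieltjes inequalities
\MSC[2020] 15A12 \sep 42B10 \sep 41A30
\end{keyword}
\end{frontmatter}

\section{Introduction}

The amplitudes of point sources at known positions $\bm\tau=(\bm\tau_1,\ldots,\bm\tau_r)$ can be recovered stably from weighted Fourier samples when the operator
\begin{equation}\label{eq:Phi}
[\bm\Phi_{\bm\tau}\bm x]_{\bm k}
=w_{\bm k}\sum_{j=1}^r x_j\e^{2\pi\ii\langle\bm k/T,\bm\tau_j\rangle},
\qquad \bm x\in\C^r,\quad \bm k\in\Z^d,
\end{equation}
is well conditioned. In dimension one, Moitra~\cite{moitra} bounded the condition number of unweighted Vandermonde matrices by means of the Beurling--Selberg functions~\cite{vaaler1985}. Multivariate bounds for separated nodes were given, among others, by Kunis, Nagel, and Strotmann~\cite{kns}.

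Gabet, Ferreira Da Costa, and Lee~\cite[Theorem~2.1]{gfl} recently enclosed the spectrum of $\bm\Phi_{\bm\tau}^\ast\bm\Phi_{\bm\tau}$ in an explicit interval when $|w_{\bm k}|^2$ samples a radial profile of bounded variation with finite energy and finite weighted variation cost. They write the profile as a signed integral of ball indicators and integrate the ball approximants of Holt and Vaaler~\cite{hv} into two envelopes. They then justify Poisson summation for these envelopes and remove a compact-support assumption by truncation. Most of the depth lies in the imported ball approximants. Their construction uses Laplace representations of reciprocals of Laguerre--P\'olya functions, homogeneous de Branges spaces, and the Paley--Wiener theorem in several variables; see~\cite{hv,vaaler2023}.

Our contribution is a short proof of the whole theorem, including the part supplied by~\cite{hv}. It rests on one observation. As a function of the \emph{squared} radius, the relevant Bessel kernel has only finitely many zeros to the left of the cutoff. An elementary partial-fraction identity separates these zeros from the others, and gives a majorant and a minorant that are \emph{finite} combinations of products of kernels. Each kernel is the Fourier transform of an explicit function on a ball whose diameter is the node separation. Copies of this ball centered at the nodes are disjoint, so Parseval's identity computes the lattice sums. Only the resulting scalar inequality is integrated over the radii. We therefore need no envelopes for the profile and no measurable choice of approximants. Apart from basic integration theory, Fourier analysis, and Bessel identities, the only tool is Hadamard's product for entire functions of order less than one.

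Several ingredients have earlier sources. The layer identity~\eqref{eq:layers} and the use of a majorant--minorant pair are retained from~\cite{gfl}. Lemma~\ref{lem:split} is a version, for infinite products, of the polynomial construction behind the Markov--Stieltjes inequalities~\cite[Section~7]{simon}. It replaces the splitting of a Laplace integral in~\cite{hv} by algebra. Products in the squared variable appear in Carneiro and Littmann~\cite[Section~2]{cl}. Our constant, and the choice between two kernels that produces it, correspond to the optimal approximation gap found by Littmann~\cite{littmann} for intervals and by Carneiro, Chandee, Littmann, and Milinovich~\cite[Section~1.4]{cclm} in de Branges spaces. Gon\c{c}alves~\cite{goncalves} applied the latter work to balls. We claim no novelty for the value of this gap. Finally, truncated Laplace eigenfunctions are familiar from Ingham-type inequalities~\cite{komornik}, and the use of Parseval's identity on disjoint translates goes back at least to Siegel~\cite{siegel}. No result of these papers is assumed below.

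Section~\ref{sec:main} states the bound. Section~\ref{sec:radial} constructs the ball pair, and Section~\ref{sec:spectral} deduces the theorem. Section~\ref{sec:discussion} comments on the scope of the argument. The Bessel computation comparing our constant with that of~\cite{gfl} is in \ref{app:cost}.

\paragraph{Standing notation}
We keep the notation of~\cite{gfl}. The integers $d,r\geq1$ and the period $T>0$ are fixed, and $\nu:=(d-2)/2$. The open and closed Euclidean balls are $B_2(0,\rho)$ and $\overline B_2(0,\rho)$, and $\omega_{d-1}:=2\pi^{d/2}/\Gamma(d/2)$. We write $J_\alpha$ for the Bessel function of the first kind, $\preceq$ for the positive semidefinite order, and $\widehat g(\bm\xi):=\int_{\R^d}g(\bm t)\e^{-2\pi\ii\langle\bm t,\bm\xi\rangle}\dd\bm t$.

\section{Main results}\label{sec:main}
\subsection{Radially weighted Vandermonde operators}

A \emph{radial profile} is a nonnegative function $\varphi$ of bounded variation on $]0,+\infty[$, normalized by
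\begin{equation}\label{eq:representative}
\varphi(\rho)=\tfrac12\bigl(\varphi(\rho^-)+\varphi(\rho^+)\bigr)\quad(\rho>0),
\qquad\varphi(0)=\varphi(0^+),
\end{equation}
whose energy $E:=\int_{\R^d}\varphi(\|\bm\xi\|_2)\dd\bm\xi$ is finite. For pairwise distinct nodes in $\R^d/T\Z^d$, the separation is
\begin{equation}\label{eq:sep}
\Delta:=\min\Bigl\{T,\ \min_{j\ne j'}\min_{\bm q\in\Z^d}\|\bm\tau_j-\bm\tau_{j'}+T\bm q\|_2\Bigr\}>0,
\end{equation}
with $\Delta=T$ if $r=1$.

For $\rho,\delta>0$, put $z:=\pi\delta\rho$ and $I_\alpha(z):=\int_0^zJ_\alpha(t)^2\,t\dd t$. The Holt--Vaaler cost used in~\cite{gfl} and the cost produced by our proof are, respectively,
\begin{align}
u_\nu(\rho,\delta)&:=\delta^{-1}\rho^{d-1}
\left(1-\frac{\pi(d-1)}2\int_z^{+\infty}\frac{J_\nu(t)J_{\nu+1}(t)}t\dd t\right)^{-1},\label{eq:u}\\
v_\nu(\rho,\delta)&:=\frac{\rho^d}{\max\{I_\nu(z),I_{\nu+1}(z)\}}.\label{eq:v}
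\end{align}
We check in \ref{app:cost} that
\begin{equation}\label{eq:mean}
u_\nu(\rho,\delta)=\frac{2\rho^d}{I_\nu(z)+I_{\nu+1}(z)},
\qquad
u_\nu(\rho,\delta)\sim\delta^{-1}\rho^{d-1}\quad(\rho\to+\infty).
\end{equation}
A maximum is at least a mean, so $v_\nu\leq u_\nu$. With $|D\varphi|$ the total-variation measure of $\varphi$ on $]0,+\infty[$, set
\[
W_\delta:=\omega_{d-1}\int u_\nu(\rho,\delta)\dd|D\varphi|(\rho),
\qquad
V_\delta:=\omega_{d-1}\int v_\nu(\rho,\delta)\dd|D\varphi|(\rho).
\]

\begin{theorem}[Radial conditioning bound]\label{th:main}
Let the nodes be pairwise distinct in $\R^d/T\Z^d$, let $\varphi$ be a radial profile with $W_\Delta<+\infty$, and let $|w_{\bm k}|^2=\varphi(\|\bm k/T\|_2)$. Then \eqref{eq:Phi} defines a bounded operator $\C^r\to\ell^2(\Z^d;\C)$, and
\begin{equation}\label{eq:gram}
T^d(E-W_\Delta)\bm I_r\preceq\bm\Phi_{\bm\tau}^\ast\bm\Phi_{\bm\tau}\preceq T^d(E+W_\Delta)\bm I_r.
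\end{equation}
Moreover, \eqref{eq:gram} remains true with $W_\Delta$ replaced by $V_\Delta\leq W_\Delta$.
\end{theorem}

The enclosure~\eqref{eq:gram} is \cite[Theorem~2.1]{gfl}. We prove the version with $V_\Delta$ in Section~\ref{sec:spectral}.

\subsection{The ideal radial low-pass filter}

Let $\chi_\rho$ equal $1$ on $B_2(0,\rho)$, $1/2$ on its boundary, and $0$ elsewhere.

\begin{corollary}[Radial low-pass]
In Theorem~\ref{th:main}, take $\varphi(\|\bm\xi\|_2)=\chi_R(\bm\xi)$ with $R>0$. Then
\[
\left\|\frac{\bm\Phi_{\bm\tau}^\ast\bm\Phi_{\bm\tau}}{T^dE}-\bm I_r\right\|
\leq\frac{d}{\max\{I_\nu(\pi R\Delta),I_{\nu+1}(\pi R\Delta)\}}.
\]
\end{corollary}

\begin{proof}
Divide $V_\Delta=\omega_{d-1}v_\nu(R,\Delta)$ by $E=\omega_{d-1}R^d/d$.
\end{proof}

By~\eqref{eq:difference}, this is strictly smaller than the bound $d\,u_\nu(R,\Delta)/R^d$ given by $W_\Delta$, unless $J_\nu J_{\nu+1}$ vanishes at $\pi R\Delta$.

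\section{A finite Beurling--Selberg construction}\label{sec:radial}
\subsection{Splitting a product by partial fractions}

\begin{lemma}[Splitting]\label{lem:split}
Let $n\geq0$, let $a_1,\ldots,a_n>0$, and let $(b_j)$ be a finite or infinite summable sequence of positive numbers. Put
\[
L(x):=\prod_{i=1}^n(1+a_ix)\prod_j(1-b_jx).
\]
For $S\subseteq\{1,\ldots,n\}$, let $L_S$ be this product with the factors $1+a_ix$, $i\in S$, deleted. There is a real linear combination $M$ of the $L_S$ such that, at every real $x$ with $L(x)\geq0$,
\begin{equation}\label{eq:split}
M(x)\leq\one_{\{x<0\}}\leq\one_{\{x\leq0\}}\leq M(x)+L(x).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that the product is finite. For $a,b>0$,
\[
\frac1{(1+ax)(1-bx)}=\frac a{a+b}\cdot\frac1{1+ax}+\frac b{a+b}\cdot\frac1{1-bx}.
\]
Starting from $1/L$, apply this identity as long as some denominator contains factors of both kinds. Degrees drop at each step. We end with a convex combination
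\[
\frac1L=\sum_S\frac{c_S}{p_S}+\sum_q\frac{c'_q}{q},
\qquad p_S(x):=\prod_{i\in S}(1+a_ix),
\]
where each $q$ is a product of factors $1-b_jx$. Put $c:=\sum_Sc_S\in[0,1]$ and $H:=\sum_Sc_SL_S$. Then $1-H=\sum_qc'_qL/q$ as polynomials. Since $p_S\geq1$ for $x\geq0$ and $q\geq1$ for $x\leq0$, we have, wherever $L\geq0$,
\begin{equation}\label{eq:H}
0\leq H\leq cL\quad(x\geq0),
\qquad
0\leq1-H\leq(1-c)L\quad(x\leq0).
\end{equation}

For an infinite product, keep only the factors with $j\leq N$, and let $N\to+\infty$ along a subsequence on which the $2^n$ coefficients $c_S\in[0,1]$ converge. Define $c$ and $H$ from the limiting coefficients. The first half of~\eqref{eq:H} again follows from $p_S\geq1$. The second half passes to the limit, because the partial products have the same sign as $L$ for $x\leq0$.

In both cases, \eqref{eq:H} shows that $M:=H-cL=H-cL_\emptyset$ satisfies~\eqref{eq:split}.
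\end{proof}

\subsection{The Bessel kernel and its zeros}

For $\alpha\geq-1/2$, define the entire function
\[
\psi_\alpha(s):=2^{-\alpha}\sum_{n\geq0}\frac{(-s/4)^n}{n!\,\Gamma(n+\alpha+1)},
\qquad\text{so that}\quad\psi_\alpha(t^2)=t^{-\alpha}J_\alpha(t).
\]
The series shows that $\psi_\alpha>0$ on $]-\infty,0]$, that $|\psi_\alpha(s)|\leq\psi_\alpha(0)\cosh\sqrt{|s|}$, and that
\begin{equation}\label{eq:psi}
\psi_\alpha'=-\tfrac12\psi_{\alpha+1},
\qquad
\frac{\mathrm d}{\mathrm dt}\bigl[t^{2\alpha+2}\psi_{\alpha+1}(st^2)\bigr]=t^{2\alpha+1}\psi_\alpha(st^2).
\end{equation}
Hence $y_s(t):=\psi_\alpha(st^2)$ solves $(t^{2\alpha+1}y_s')'=-s\,t^{2\alpha+1}y_s$. Fix $\beta>0$ and set
\[
K(s,\lambda):=\int_0^\beta y_s(t)\,y_\lambda(t)\,t^{2\alpha+1}\dd t,
\qquad s,\lambda\in\C.
\]
The following facts are standard in Sturm--Liouville theory. We include their proof.

\begin{lemma}[Zeros of the kernel]\label{lem:zeros}
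Let $s_0>0$ and $Z(s):=(s-s_0)K(s,s_0)$. The zeros of $Z$ are real and simple, and only finitely many are smaller than $s_0$. For each zero $\lambda$, the function $Z(s)/(s-\lambda)$ is a constant multiple of $K(s,\lambda)$. Furthermore,
\begin{equation}\label{eq:product}
\frac{K(s,s_0)}{K(s_0,s_0)}=\prod_\lambda\Bigl(1-\frac{s-s_0}{\lambda-s_0}\Bigr),
\qquad\sum_\lambda\frac1{|\lambda-s_0|}<+\infty,
\end{equation}
where $\lambda$ runs over the zeros of $Z$ other than $s_0$.
\end{lemma}

\begin{proof}
The differential equation and an integration by parts give
\begin{equation}\label{eq:green}
(s-\lambda)K(s,\lambda)=\beta^{2\alpha+1}\bigl[y_s(\beta)y_\lambda'(\beta)-y_s'(\beta)y_\lambda(\beta)\bigr].
\end{equation}
The vector $(y_{s_0}(\beta),y_{s_0}'(\beta))$ is nonzero, since $y_{s_0}$ is a nonzero solution. If $Z(\lambda)=0$, then~\eqref{eq:green} shows that $(y_\lambda(\beta),y_\lambda'(\beta))$ is $\gamma$ times this vector for some $\gamma\in\C$. Using~\eqref{eq:green} again,
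\begin{equation}\label{eq:quotient}
K(s,\lambda)=\gamma\,\frac{Z(s)}{s-\lambda}.
\end{equation}
At $s=\bar\lambda$, the left-hand side is $\int_0^\beta|y_\lambda|^2t^{2\alpha+1}\dd t>0$, whereas $Z(\bar\lambda)=\overline{Z(\lambda)}=0$. This forces $\gamma\neq0$, $\bar\lambda=\lambda$, and $Z'(\lambda)\neq0$.

By~\eqref{eq:quotient}, distinct zeros $\lambda,\lambda'$ satisfy $K(\lambda',\lambda)=0$. Since $K>0$ on $]-\infty,0]^2$, at most one zero is nonpositive. Zeros are isolated, so only finitely many lie below $s_0$.

Finally, $K(\cdot,s_0)$ is entire and $O(\e^{\beta\sqrt{|s|}})$. By Hadamard's theorem~\cite[Chapter~2]{boas}, an entire function of order less than one is a constant times the absolutely convergent product of its linear factors. This is~\eqref{eq:product}.
\end{proof}

\subsection{Ball approximants}

Let $\Q_\delta$ be the set of finite linear combinations of products $\widehat g\,\overline{\widehat h}$, where $g,h\in L^2(\R^d;\C)$ vanish outside $B_2(0,\delta/2)$. Its elements are continuous and integrable.

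\begin{proposition}[Finite ball pair]\label{prop:ball}
For $\rho,\delta>0$, there are real-valued $F,G\in\Q_\delta$ such that
\[
F\leq\one_{B_2(0,\rho)}\leq\one_{\overline B_2(0,\rho)}\leq G,
\qquad
\int_{\R^d}(G-F)=\omega_{d-1}v_\nu(\rho,\delta).
\]
\end{proposition}

\begin{proof}
Choose $\ell\in\{0,1\}$ maximizing $I_{\nu+\ell}(\pi\delta\rho)$. Take $\alpha=\nu+\ell$, $\beta=\pi\delta$, and $s_0=\rho^2$, and write $s=\|\bm\xi\|_2^2$.

\medskip
\noindent\emph{Step 1: Products of kernels belong to $\Q_\delta$.}
For real $\lambda$ and $0\leq t<\beta$, put
\[
f_\lambda(t):=y_\lambda(t)\quad\text{if }\ell=0,
\qquad
f_\lambda(t):=\int_t^\beta y_\lambda(\theta)\,\theta\dd\theta\quad\text{if }\ell=1,
\]
and let $f_\lambda(t):=0$ for $t\geq\beta$. The function $g_\lambda(\bm t):=(2\pi)^{d/2}f_\lambda(2\pi\|\bm t\|_2)$ vanishes outside $B_2(0,\delta/2)$. The formula for radial Fourier transforms~\cite[Chapter~IV, Theorem~3.3]{sw}, which is the cosine transform when $d=1$, gives
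\[
\widehat g_\lambda(\bm\xi)=\int_0^\beta f_\lambda(t)\,\psi_\nu(st^2)\,t^{2\nu+1}\dd t=K(s,\lambda).
\]
For $\ell=1$, the last equality is an integration by parts using~\eqref{eq:psi}. In that case $g_\lambda$ is also Lipschitz, so $\nabla g_\lambda/(2\pi)$ is bounded, vanishes almost everywhere outside the same ball, and has Fourier transform $\ii\bm\xi K(s,\lambda)$. Therefore
\begin{equation}\label{eq:products}
s^mK(s,\lambda)K(s,\lambda')\in\Q_\delta
\qquad(\lambda,\lambda'\in\R,\ m\in\{0,\ell\}).
\end{equation}
Plancherel's identity, applied to $g_\lambda$ if $\ell=0$ and to $\nabla g_\lambda/(2\pi)$ if $\ell=1$, gives
\begin{equation}\label{eq:norm}
\int_{\R^d}s^\ell K(s,\lambda)^2\dd\bm\xi
=\omega_{d-1}\int_0^\beta y_\lambda(t)^2\,t^{2\ell+d-1}\dd t
=\omega_{d-1}K(\lambda,\lambda).
\end{equation}

\medskip
\noindent\emph{Step 2: The pair.}
Consider
\[
L:=\Bigl(\frac s{s_0}\Bigr)^{\ell}\,\frac{K(s,s_0)^2}{K(s_0,s_0)^2},
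\]
which is nonnegative for $s\geq0$. By Lemma~\ref{lem:zeros}, it has the form required by Lemma~\ref{lem:split} in the variable $x=s-s_0$. The factors $1+a_ix$ come from the zeros $\lambda<s_0$, each taken twice, and from $s/s_0=1+x/s_0$ if $\ell=1$. Let $F:=M$ and $G:=M+L$, viewed as functions of $\bm\xi$. The required inequalities are~\eqref{eq:split}.

Each $L_S$ is a constant multiple of $s^m(Z/P_1)(Z/P_2)$, where $m\in\{0,\ell\}$ and each $P_i$ is a product of distinct factors $s-\lambda$ with $Z(\lambda)=0$, one of them being $s-s_0$. Expanding $1/P_i$ in partial fractions writes $Z/P_i$ as a finite combination of the functions $Z(s)/(s-\lambda)$, hence of the kernels $K(s,\lambda)$. By~\eqref{eq:products}, every $L_S$ belongs to $\Q_\delta$, and so do $F$ and $G$.

A change of variable gives $K(s_0,s_0)=\rho^{-2\alpha-2}I_\alpha(\pi\delta\rho)$, and $2\alpha+2=d+2\ell$. Thus, by~\eqref{eq:norm},
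\[
\int_{\R^d}(G-F)=\frac{\omega_{d-1}}{\rho^{2\ell}K(s_0,s_0)}
=\frac{\omega_{d-1}\rho^d}{I_\alpha(\pi\delta\rho)}
=\omega_{d-1}v_\nu(\rho,\delta).\qedhere
\]
\end{proof}

\section{Sampling and proof of the spectral bound}\label{sec:spectral}
\subsection{Parseval's identity on disjoint balls}

Fix $\bm x\in\C^r$ with $\|\bm x\|_2=1$. Let $\sigma$ be the positive measure on $T^{-1}\Z^d$ with masses
\[
\sigma(\{\bm k/T\}):=T^{-d}\Bigl|\sum_{j=1}^rx_j\e^{2\pi\ii\langle\bm k/T,\bm\tau_j\rangle}\Bigr|^2.
\]
Then $\|\bm\Phi_{\bm\tau}\bm x\|_2^2=T^d\int\varphi(\|\bm\xi\|_2)\dd\sigma(\bm\xi)$, as an identity in $[0,+\infty]$.

\begin{lemma}[Sampling]\label{lem:sampling}
Every $H\in\Q_\Delta$ is $\sigma$-integrable, and $\int H\dd\sigma=\int_{\R^d}H$.
\end{lemma}

\begin{proof}
By polarization, we may assume that $H=|\widehat g|^2$, where $g\in L^2$ vanishes outside $B_2(0,\Delta/2)$. By~\eqref{eq:sep}, the terms of the periodic function
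\[
P(\bm t):=\sum_{j=1}^r\sum_{\bm q\in\Z^d}x_j\,g(\bm t+\bm\tau_j+T\bm q)
\]
live on pairwise disjoint open balls. Hence $\int_{[0,T]^d}|P|^2=\|g\|_{L^2}^2=\int_{\R^d}H$. The $\bm k$th Fourier coefficient of $P$ is $T^{-d}\,\widehat g(\bm k/T)\sum_jx_j\e^{2\pi\ii\langle\bm k/T,\bm\tau_j\rangle}$, so Parseval's identity gives $\int_{[0,T]^d}|P|^2=\int H\dd\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
\emph{Step 1: One ball.}
Let $\chi$ be a Borel function lying between the indicators of $B_2(0,\rho)$ and $\overline B_2(0,\rho)$. Take $F,G$ from Proposition~\ref{prop:ball} with $\delta=\Delta$. By Lemma~\ref{lem:sampling}, both $\int\chi\dd\sigma$ and $\int_{\R^d}\chi$ lie in the interval $[\int_{\R^d}F,\int_{\R^d}G]$. Therefore
\begin{equation}\label{eq:discrepancy}
\Bigl|\int\chi\dd\sigma-\int_{\R^d}\chi\Bigr|\leq\omega_{d-1}v_\nu(\rho,\Delta).
\end{equation}

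\medskip
\noindent\emph{Step 2: Integration over the radii.}
Put $f(\bm\xi):=\varphi(\|\bm\xi\|_2)$ and $\mu:=-D\varphi$, a finite signed measure on $]0,+\infty[$. Bounded variation and $E<+\infty$ force $\varphi$ to tend to zero at infinity. Thus $\mu(]t,+\infty[)=\varphi(t^+)$ for $t\geq0$, and $\mu(\{t\})=\varphi(t^-)-\varphi(t^+)$ for $t>0$. By~\eqref{eq:representative},
\begin{equation}\label{eq:layers}
f(\bm\xi)=\int\chi_\rho(\bm\xi)\dd\mu(\rho)\qquad\text{for every }\bm\xi\in\R^d.
\end{equation}
Integrate~\eqref{eq:layers} over $B_2(0,R)$, where $\sigma$ and Lebesgue measure are both finite. The function $\chi_\rho\one_{B_2(0,R)}$ satisfies the hypothesis of Step~1 with radius $\min\{\rho,R\}$. Fubini's theorem and~\eqref{eq:discrepancy} give
\[
\Bigl|\int_{B_2(0,R)}f\dd\sigma-\int_{B_2(0,R)}f\dd\bm\xi\Bigr|
\leq\omega_{d-1}\int v_\nu(\min\{\rho,R\},\Delta)\dd|D\varphi|(\rho).
\]
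For all large $R$, the last integrand is at most $2u_\nu(\rho,\Delta)$ for every $\rho>0$, by $v_\nu\leq u_\nu$ and the asymptotic relation in~\eqref{eq:mean}. Since $W_\Delta<+\infty$, the right-hand side tends to $V_\Delta$ as $R\to+\infty$ by dominated convergence. The two integrals on the left increase to $T^{-d}\|\bm\Phi_{\bm\tau}\bm x\|_2^2$ and $E$. Hence $\bm\Phi_{\bm\tau}\bm x\in\ell^2$ and
\[
\bigl|T^{-d}\|\bm\Phi_{\bm\tau}\bm x\|_2^2-E\bigr|\leq V_\Delta\leq W_\Delta.
\]
As $\bm x$ is an arbitrary unit vector, the theorem follows.
\end{proof}

\section{Discussion and perspectives}\label{sec:discussion}

The nodes and the lattice enter the proof only through Lemma~\ref{lem:sampling}. The same estimate therefore holds for any locally finite positive Borel measure $\sigma$ such that $\int|\widehat g|^2\dd\sigma=\|g\|_{L^2}^2$ for all $g\in L^2$ vanishing outside $B_2(0,\Delta/2)$.

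We do not claim that $V_\Delta$ is the best spectral constant. Like the proof in~\cite{gfl}, inequality~\eqref{eq:discrepancy} bounds each one-sided error by the whole gap. For $d=1$, the separate estimate~\cite[Proposition~2.4]{gfl} has the smaller constant $W_\Delta/2$, and we have not reproved it. The finite form of $F$ and $G$ may help in estimating the two errors individually when $d\geq2$.

\appendix
\numberwithin{equation}{section}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Evaluation of the Holt--Vaaler cost}\label{app:cost}

We derive~\eqref{eq:mean} from the definition~\eqref{eq:u}; compare~\cite[Eqs.~(36)--(40)]{vaaler2023}. The recurrences $J_\nu'=\nu J_\nu/z-J_{\nu+1}$ and $J_{\nu+1}'=J_\nu-(\nu+1)J_{\nu+1}/z$, which restate~\eqref{eq:psi}, give
\begin{equation}\label{eq:derivatives}
\begin{aligned}
\bigl[z(J_\nu^2+J_{\nu+1}^2)\bigr]'&=(d-1)(J_\nu^2-J_{\nu+1}^2),\\
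\bigl[zJ_\nu J_{\nu+1}\bigr]'&=z(J_\nu^2-J_{\nu+1}^2).
\end{aligned}
\end{equation}
Consequently, $A(z):=z(J_\nu^2+J_{\nu+1}^2)-(d-1)J_\nu J_{\nu+1}$ satisfies
\[
A'=(d-1)\frac{J_\nu J_{\nu+1}}z,
\qquad
(zA)'=z(J_\nu^2+J_{\nu+1}^2).
\]
The expansion $J_\alpha(z)=\sqrt{2/(\pi z)}\cos(z-\alpha\pi/2-\pi/4)+O(z^{-3/2})$ from~\cite[Eq.~(10.17.3)]{dlmf} shows that $A(z)\to2/\pi$ as $z\to+\infty$. By the formula for $A'$, the expression in parentheses in~\eqref{eq:u} equals $\pi A(z)/2$, and it tends to $1$. This proves the asymptotic relation in~\eqref{eq:mean} and gives $u_\nu(\rho,\delta)=2\rho^d/(zA(z))$. Since $zA(z)\to0$ as $z\to0^+$, the formula for $(zA)'$ yields $zA=I_\nu+I_{\nu+1}$. This completes the proof of~\eqref{eq:mean}.

Integrating the second line of~\eqref{eq:derivatives} also gives
\begin{equation}\label{eq:difference}
I_\nu(z)-I_{\nu+1}(z)=zJ_\nu(z)J_{\nu+1}(z).
\end{equation}
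Thus $u_\nu/2<v_\nu\leq u_\nu$, with equality exactly when $J_\nu(z)J_{\nu+1}(z)=0$.

\end{document}
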